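\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{claim}{Claim}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\src}{\textup{s}}
\newcommand{\op}{\textup{op}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Self-training Removes Spurious Features from Deep Networks:\\ Sharp Conditions and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chen, Wei, Kumar and Ma proved that entropy minimization on unlabeled target data erases the weight that a source classifier puts on spurious features. Their theorem requires a binary linear classifier, independent Gaussian spurious features, log-concave and log-smooth signal clusters, and a small initial spurious weight. It uses $O(\epsilon^{-4})$ samples to reach spurious weight $\epsilon$. We prove the same conclusion for multiclass networks of any depth with smooth activations and all layers trained. The clusters need only an exponential moment, the spurious features need only mean zero given the signal, and the source classifier needs only small entropy. The sample size drops to $O(\epsilon^{-2})$. We show that this rate, the critical order of the moment, and the order of the exponent in our entropy threshold are sharp. In the original linear model we also remove log-smoothness and determine the exact entropy threshold, which for unit parameters rises from about $10^{-12}$ to about $0.27$.
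\end{abstract}

\section{Introduction}

A classifier trained on one domain often exploits features that predict the label there and nowhere else. When the target domain supplies only unlabeled data, a common remedy is self-training, in which the model is trained to become more confident in its own predictions. Nothing in this objective refers to spurious features, so it is not evident why it should remove them.

\citet{chen} gave an explanation for binary linear classifiers. They split the input into a signal $x_1$ and a spurious part $x_2$, which in the target domain is Gaussian and independent of $x_1$. The signal is a mixture of strongly log-concave, log-smooth distributions. The source classifier must have small target entropy, signal weight at least $1/2$, and small variance on the spurious features. Their Theorem~3.1 then shows that normalized gradient descent on a surrogate of the entropy reduces the spurious weight to $\epsilon$, using $O(\log\frac1\epsilon)$ steps and $O(\epsilon^{-4}\log\frac1\delta)$ samples. Their experiments show a similar effect for multilayer and multiclass networks on images, which the theorem does not cover.

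Our main contribution (Theorem~\ref{thm:main}) is a guarantee for such models. It applies to the true softmax entropy, any number of classes, and networks of any depth with activations such as softplus, GELU or SiLU. The clusters may be discrete, skewed or multimodal, and the spurious features may depend on the signal. There is no separate restriction on the initial spurious weight. The algorithm needs $O(\epsilon^{-2})$ samples, and we also bound its target error.

Our second result (Theorem~\ref{thm:exact}) keeps the linear model and Gaussian spurious features of \citet{chen} and finds the exact threshold on the initial loss. It implies their Theorem~3.1 for every value of the parameters. Its sample size $O((d+\log\frac1\delta)/\epsilon^2)$ is minimax optimal, even among estimators that see the labels (Proposition~\ref{prop:lower}).

\subsection{Related Work}

\textbf{Self-training theory.} The closest work is \citet{chen}, from which we take the problem, the algorithm, and the plan of keeping every cluster's loss small by induction. \citet{frei} prove that self-training reaches excess error $\epsilon$ with $\widetilde O(d/\epsilon^2)$ samples, for linear classifiers on two rotationally symmetric clusters. Linear models on Gaussian mixtures are also studied in \citep{kumar,oymak,wang}. \citet{wei} bound the error of deep networks that minimize a pseudo-label objective with a consistency regularizer, but do not analyze gradient descent. We know of no earlier proof that entropy minimization removes spurious features from a nonlinear network.

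\noindent\textbf{Irrelevant features in supervised learning.} \citet{mousavi} show that sufficiently strong weight decay removes irrelevant first-layer weights from two-layer networks with Gaussian inputs. \citet{beneventano} study a related effect of SGD noise. Like the former, we compare a shrinkage rate with the curvature of the loss. In our setting there is no decay parameter to choose, and the shrinkage vanishes with the loss.

\noindent\textbf{Implicit bias.} Lower bounds of order $L\log(1/L)$ on the radial derivative of a loss $L$ are central to the margin analysis of \citet{lyu}. Approximate homogeneity, which we use in Assumption~\ref{ass:net}, appears in \citep{chatterji,cai}. We adapt both ideas to the entropy at a fixed weight norm.

\section{Setup}\label{sec:setup}

\noindent\textbf{Model.} Target inputs are $x=(x_1,x_2)\in\R^{d_1}\times\R^{d_2}$, and $d=d_1+d_2$. The logits are $F(Wx;\phi)\in\R^J$ with $J\ge2$. Here $W=(W_1,W_2)\in\R^{m\times d}$ is the first layer, and the other parameters $\phi$ lie in a compact convex set $\Phi\subset\R^q$. The model ignores $x_2$ when $W_2=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\theta=(W,\phi)$, $\Theta=\{\|W\|\le1\}\times\Phi$, and $\osc(z)=\max_jz_j-\min_jz_j$.

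\noindent\textbf{Min-entropy objective.} The loss is $L(\theta)=\E\,\psi(Wx;\phi)$, in one of two settings.
\begin{itemize}
\item \emph{Network setting.} Here $\psi=H\circ F$, where $H(z)$ is the entropy of $\mathrm{softmax}(z)$ in nats.
\item \emph{Linear setting.} Here $m=1$, $W=w^\top$, there is no $\phi$, the prediction is $\sgn(w^\top x)$, and $\psi(h)=e^{-|h|}$. We put $\psi'(0)=0$ and $\nabla L(w)=\E[\psi'(w^\top x)x]$. This is the surrogate loss of \citet{chen}, who observe that its gradient steps are hard pseudo-labeling steps.
\end{itemize}

\begin{assumption}[Smooth, nearly homogeneous network]\label{ass:net}
In the network setting, $F$ is $C^2$. There are $\lambda>0$, $\lambda_0,\lambda_2\ge0$ and $A\ge1$ such that, for all $\phi\in\Phi$ and $h,u\in\R^m$, the derivatives in $h$ satisfy
\[
\osc(\partial F(h)u)\le\lambda\|u\|,\qquad \osc(\partial^2F(h)[u,u])\le\lambda_2\|u\|^2,\qquad \osc(\partial F(h)h-F(h))\le\lambda_0 .
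\]
The gradient and Hessian of $\psi$ in $(h,\phi)$ have operator norm at most $A(1+\|h\|)^2$.
\end{assumption}

This holds for every feed-forward network with biases whose activation $\varsigma$ is $C^2$ with $\varsigma'$, $\varsigma''$ and $t\varsigma'(t)-\varsigma(t)$ bounded (Section~\ref{app:net}). Softplus, GELU and SiLU qualify. In the linear setting we set $\lambda=1$ and $\lambda_0=\lambda_2=0$.

\noindent\textbf{Entropy minimization.} We start at a source classifier $\theta^0=\theta^\src\in\Theta$ with $\|W^\src\|=1$ and iterate
\begin{equation}\label{eq:alg}
W^{t+1}=\frac{W^t-\eta\nabla_W\hL(\theta^t)}{\|W^t-\eta\nabla_W\hL(\theta^t)\|},\qquad
\phi^{t+1}=\Pi_\Phi\big(\phi^t-\eta\nabla_\phi\hL(\theta^t)\big),
\end{equation}
where $\Pi_\Phi$ is Euclidean projection. In the \emph{population case} $\hL=L$. In the \emph{finite sample case} $\hL$ is the average loss on $n$ independent unlabeled target samples, which are reused at every step. In the linear setting \eqref{eq:alg} is exactly the algorithm of \citet{chen}. Other radii for $W$ amount to rescaling $x$. The algorithm commutes with rotations of $x$, so it need not know which directions are spurious.

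The step size is limited by $M=A\,\E(1+\|x\|)^4$ in the network setting and by $M=\E(1+\|x\|)^2$ in the linear setting. In the finite sample case these expectations are replaced by sample averages.

\section{Overview of Main Results}

We first give two examples that limit what any general theorem can say. We then state the main theorem, which matches both, and an exact result for Gaussian spurious features.

\subsection{Failure cases}

We say that self-training \emph{fails} if, for every sufficiently small $\eta$, the population iterates satisfy $W_2^t\not\to0$. Both examples use the true entropy and two clusters, indexed by a uniform label $y=\pm1$ and centered at $\mu_y=(y\mu,0)$. They are verified in Section~\ref{app:examples}. The first is a quantitative version of Example~3.2 of \citet{chen}.

\begin{example}[Tails slightly too heavy]\label{ex:tail}
Let $F(h)=(h,0)$, so $\lambda=1$, and fix $\lambda'\in(0,1)$. Let $x_1=0$ with probability $e^{-\lambda'\mu}$ and $x_1=y\mu$ otherwise. Let $x_2$ be an independent uniform sign. Then $\E e^{\lambda'\|x-\mu_y\|}\le e^2$ for all $\mu$. Yet as $\mu\to\infty$, self-training fails from source classifiers whose loss tends to $0$.
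\end{example}

\begin{example}[A network that gains confidence from noise]\label{ex:net}
Let $F(h_1,h_2)=(h_1+\sqrt{1+h_2^2}-2,\,0)$, so $(\lambda,\lambda_0,\lambda_2)=(\sqrt2,2,1)$. Let $x_1=y\mu$ with $\mu=b^2/16$, and let $x_2=\pm\sqrt{2\mu}$ have an independent uniform sign. Then $\E e^{2\lambda\|x-\mu_y\|}=e^b$. For large $b$, self-training fails from a source classifier with loss below $\frac12e^{-b^2/17}$.
\end{example}

\subsection{Mixtures of light-tailed distributions}

\begin{assumption}[Light-tailed clusters]\label{ass:data}
We have $\E[x_2\mid x_1]=0$. The law of $x$ is a mixture $\sum_{k=1}^K\tau_kP_k$ with $\tau=\min_k\tau_k>0$. There are centers $\mu_k\in\R^{d_1}\times\{0\}$ and constants $\rho\in(0,1]$, $b\ge1$ such that
\begin{equation}\label{eq:moment}
\E_{P_k}\exp\big((1+\rho)\lambda\|V(x-\mu_k)\|\big)\le e^b\qquad\text{for all $k$ and all $V\in\R^{m\times d}$ with $\|V\|\le1$.}
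\end{equation}
In the linear setting only, where the loss has a kink, we add a condition. For every unit $u\in\R^{d_1}\times\{0\}$, the variable $u^\top(x-\mu_k)$ has conditional density at most $e^{b-(1+\rho)|t|}$ given $x_2$ under $P_k$.
\end{assumption}

Sub-Gaussian clusters satisfy \eqref{eq:moment} with constants free of $m$ and $d$. Indeed, suppose that $\E_{P_k}\exp((u^\top(x-\mu_k))^2/\sigma^2)\le2$ for all unit $u$. The singular value decomposition and convexity give $\E_{P_k}\exp(\|V(x-\mu_k)\|^2/\sigma^2)\le2$, so we may take $\rho=1$ and $b=1+\lambda^2\sigma^2$.

\begin{assumption}[Confident source classifier]\label{ass:init}
$L(\theta^\src)\le\tau\kappa$, where
\[
\kappa=\exp\big(-\lambda_0-20\chi b^2/\rho^2\big),\qquad \chi=2+\lambda_2/\lambda^2 .
\]
\end{assumption}

As in \citet{chen}, this is a separation condition. The loss on $P_k$ is at most $e^b\psi(W\mu_k;\phi)$, and $\kappa$ does not depend on the centers. So it suffices that the source classifier give each center a large enough margin. The classes need not be linearly separable, and $\|W_2^\src\|$ may be close to $1$.

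\begin{theorem}[Main result]\label{thm:main}
In either setting, suppose Assumptions~\ref{ass:net}, \ref{ass:data} and~\ref{ass:init} hold, and run \eqref{eq:alg} with $0<\eta\le1/M$. Let $D=(md+q)\log(2d)$ in the network setting and $D=d$ in the linear setting. There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] In the population case, $\|W_2^t\|\le e^{-c\eta t}$ for all $t$.
\item[(ii)] In the finite sample case with $n\ge C(D+\log\frac1\delta)$, with probability at least $1-\delta$,
\[
\|W_2^t\|\le e^{-c\eta t}+C\sqrt{\frac{D+\log(1/\delta)}{n}}\qquad\text{for all }t .
\]
\item[(iii)] Let $y_k$ be the class that $\theta^\src$ assigns to $\mu_k$. In case (i), and on the event of (ii), every iterate satisfies
$\sum_k\tau_kP_k(\theta^t\text{ does not predict }y_k)\le L(\theta^t)/8\le\tau\kappa/4$.
\end{enumerate}
The constants depend only on $\lambda,\lambda_0,\lambda_2,A,b,J$, the diameter of $\Phi$, and $\max_k\|\mu_k\|$.
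\end{theorem}

Thus $O(\log\frac1\epsilon)$ steps and $O((D+\log\frac1\delta)/\epsilon^2)$ samples give $\|W_2^t\|\le\epsilon$, and no early stopping is needed. The step size need not shrink with $\epsilon$ or $n$, since Markov's inequality bounds the sample value of $M$. If cluster $k$ has true label $y_k$, then (iii) bounds the target error.

Example~\ref{ex:tail} shows that the factor $1+\rho$ in \eqref{eq:moment}, which may be arbitrarily close to $1$, cannot be replaced by any number below $1$. Example~\ref{ex:net} shows that $\log(1/\kappa)$ must grow like $b^2$, already for one fixed network and $\rho=1$.

\medskip
\noindent\textbf{Special case: Gaussian spurious features.} A density $p$ on $\R$ is \emph{$\alpha$-log-concave} if $p(t)e^{\alpha t^2/2}$ is log-concave, and \emph{$\beta$-log-smooth} if $|(\log p)''|\le\beta$. Following \citet{chen}, a distribution has the \emph{sliced} version of a property if its projection on every unit vector has it. For $v>0$ define
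\[
I_v(\vartheta)=\int_0^\infty e^{\vartheta t-t^2/(2v)}\,dt,\qquad
\kappa^\star(v)=\frac{2}{I_v(\vartheta_v)},\quad\text{where $\vartheta_v$ solves }I_v(\vartheta_v-1)=2 .
\]
The integral is jointly continuous and increases strictly from $0$ to $\infty$ in $\vartheta$. Hence $\kappa^\star$ is well defined, continuous, and less than $1$.

\begin{theorem}[Exact threshold]\label{thm:exact}
In the linear setting, let $x_2\sim\cN(0,\Sigma_2)$ be independent of $x_1$. Let $x_1$ be a mixture of sliced $\alpha$-log-concave distributions with smallest weight $\tau$. Fix any $v\ge1/\alpha+(w_2^\src)^\top\Sigma_2w_2^\src$.
\begin{enumerate}
\item[(a)] If $L(w^\src)<\tau\kappa^\star(v)$ and $0<\eta\le1/\max\{M,\|\Sigma_2\|_\op\}$, then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold with $D=d$.
\item[(b)] If the components are also sliced $\beta$-log-smooth, then (a) also holds with $e^{-\beta/\alpha}/(10\sqrt{v+4})$ in place of $\kappa^\star(v)$.
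\item[(c)] The threshold in (a) is optimal. For every $v>0$, $\tau\in(0,\frac12]$ and $\kappa'>\kappa^\star(v)$, self-training fails on some instance with these $v,\tau$ and $L(w^\src)<\tau\kappa'$.
\end{enumerate}
The constants $c,C$ now depend on $\alpha,v,\tau,\|\Sigma_2\|_\op$, the norms of the component means, the slack in the loss condition, and in (b) on $\beta$.
\end{theorem}

The hypotheses of Theorem~3.1 of \citet{chen} imply those of (a) for all $\alpha$ and $\beta$ (Section~\ref{app:compare}). Part (a) does not need their log-smoothness, their bounds on $w_1^\src$ and $w_2^\src$, or their assumption that $L$ is smooth. For $\alpha=\beta=1$ and spurious variance $0.03$, their constant $\kappa$ is below $2\cdot10^{-12}$, whereas $\kappa^\star(1.03)\approx0.265$. For wide clusters with $\beta/\alpha$ bounded, their constant is below $e^{-4/\alpha}$, whereas (b) gives a threshold of order $\sqrt\alpha$.

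The sample size cannot be improved when the spurious subspace is unknown.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, let $y=\pm1$ be uniform, and let $x\mid y\sim\cN(y\mu u,I_d)$, where $u$ is an unknown unit vector with $u_1\ge\frac12$. Let $\epsilon\le\frac1{24}$ and $\delta\le\frac18$. Suppose that for every such $u$, an estimator given $n$ labeled samples returns a unit vector $\widehat w$ with $\|(I-uu^\top)\widehat w\|\le\epsilon$ with probability at least $1-\delta$. Then $n\ge c(d+\log\frac1\delta)/(\mu\epsilon)^2$ for an absolute constant $c>0$.
\end{proposition}

In these instances $L(e_1)\le e^{(1-\mu)/2}$. So for a large absolute constant $\mu$, both theorems apply to them with $w^\src=e_1$, after a rotation.

\section{Overview of Analysis}

\citet{chen} show that the gradient step itself shrinks $w_2$. For networks this is false. The network of Example~\ref{ex:net} lowers its loss by using a small amount of noise, however well separated the clusters are. We instead let the gradient step enlarge $W_2$, and show that normalization more than undoes the increase.

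\begin{lemma}\label{lem:key}
In the setting of Theorem~\ref{thm:main}, let $\Gamma=16\chi b^2/\rho^2$. If $\theta\in\Theta$, $\|W\|=1$ and $L(\theta)\le2\tau\kappa$, then
\[
\|\nabla_{W_2}L(\theta)\|\le\Gamma L(\theta)\|W_2\|\qquad\text{and}\qquad-\langle\nabla_WL(\theta),W\rangle\ge(\Gamma+1)L(\theta).
\]
\end{lemma}

The first bound holds because the gradient and Hessian of the entropy are bounded by multiples of the entropy itself, and because a cluster stays light-tailed when it is reweighted by the loss. The second holds because the radial derivative is of order $L\log(1/L)$, which exceeds any fixed multiple of $L$ once the loss is small.

\noindent\textbf{Gaussian case.} As distributions, $(e^{-|t|})''=e^{-|t|}-2\delta_0$. So the gradient step shrinks $w_2$ when the loss is at least twice the density of $w^\top x$ at $0$. We find the smallest loss at which this inequality can fail (Lemma~\ref{lem:extremal}). The extremal density is a Gaussian cut off at the decision boundary.

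\noindent\textbf{From one step to all steps.} Both theorems are proved deterministically on the event
\begin{equation}\label{eq:event}
\sup_\Theta|\hL-L|\le\zeta,\qquad\sup_\Theta\|\nabla_W\hL-\nabla_WL\|\le\zeta .
\end{equation}
The population case is $\zeta=0$. We use three more lemmas, proved in Sections~\ref{app:finite} and~\ref{app:opt}.

\begin{lemma}\label{lem:uniform}
Suppose $\E e^{\|Vx\|/\nu}\le e$ whenever $\|V\|\le1$, and $n\ge D+\log\frac1\delta$. Then \eqref{eq:event} holds with probability at least $1-\delta$ for $\zeta=C\sqrt{(D+\log\frac1\delta)/n}$. Here $C$ depends only on $\nu,\lambda,A,J$ and the diameter of $\Phi$.
\end{lemma}

\begin{lemma}\label{lem:descent}
If $\eta\le1/M$ and $\|W^t-\eta\nabla_W\hL(\theta^t)\|\ge1$, then $\hL\le\hL(\theta^t)$ on the whole segment from $\theta^t$ to $\theta^{t+1}$.
\end{lemma}

\begin{lemma}\label{lem:rec}
Let $B\in[1,2]$ and $0<\eta c_0\le1$. If $r'\le\frac{Br+\eta\zeta}{B+\eta c_0}$, then $(r'-\zeta/c_0)_+\le e^{-\eta c_0/3}(r-\zeta/c_0)_+$.
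\end{lemma}

We apply Lemma~\ref{lem:rec} to $\|W_2\|$, so gradient accuracy of order $\epsilon$ suffices. The argument of \citet{chen} tracks $\|w_2\|^2$ and asks for accuracy of order $\epsilon^2$.

\section{Conclusion}

Normalized entropy minimization removes spurious features from smooth networks of any depth, provided the clusters are light-tailed and the source classifier is confident. In the linear model with Gaussian spurious features, the required confidence is determined exactly. Several limitations remain. The constants $c$ and $C$ can be exponential in the norms of the centers, and the constants of Assumption~\ref{ass:net} can grow with width and depth. We do not claim that the limit is Bayes optimal. ReLU networks, and hard pseudo-labels for nonlinear models, are not covered.

\appendix

\section{Warmup: Proofs for Gaussian Spurious Features (Theorem~\ref{thm:exact})}

We prove parts (a) and (b) here. Part (c) is proved with the other counterexamples in Section~\ref{app:examples}.

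\subsection{A one-dimensional extremal problem}

\begin{claim}\label{claim:kappa}
For all $v>0$, $\kappa^\star(v+4)\ge e^{-v/8}/(10\sqrt{v+4})$.
\end{claim}
\begin{proof}
Let $T$ be exponential with mean $2$. The equation $I_v(\vartheta_v-1)=2$ says that $\E\exp((\vartheta_v-\frac12)T-T^2/(2v))=1$. This forces $\vartheta_v>\frac12$, and Jensen's inequality gives $\vartheta_v\le\frac12+\frac2v$. Hence
\[
I_v(\vartheta_v)\le\sqrt{2\pi v}\,e^{v\vartheta_v^2/2}\le\sqrt{2\pi v}\,e^{v/8+1+2/v}.
\]
Replace $v$ by $v+4$ and use $\sqrt{2/\pi}\,e^{-2}>\frac1{10}$.
\end{proof}

\begin{lemma}\label{lem:extremal}
Let $p$ be a positive, differentiable, $(1/v)$-log-concave density, and let $\ell=\int e^{-|t|}p(t)\,dt$. If $\ell<2p(0)$, then $\ell\ge\kappa^\star(v)$. If moreover $p(t)e^{\beta t^2/2}$ is log-convex, then also $\ell\ge e^{-\beta v}/(10\sqrt{v+4})$.
\end{lemma}
\begin{proof}
We use a single-crossing comparison, a standard device for log-concave densities. On $[0,\infty)$ put $f(t)=e^{\vartheta_vt-t^2/(2v)}$ and $g=p/f$, so that $g$ is log-concave. Let $a=\frac12\int_0^\infty e^{-t}p$. Then $a<p(0)=g(0)$. Since $\int_0^\infty e^{-t}f=2$,
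\begin{equation}\label{eq:cross}
\int_0^\infty e^{-t}f(t)(g(t)-a)\,dt=0 .
\end{equation}
The set $\{g\ge a\}$ is an interval containing $0$, and it is bounded by \eqref{eq:cross}. Write it as $[0,t_0]$. Then $(g(t)-a)(e^t-e^{t_0})\le0$ for all $t\ge0$. Integrating against $e^{-t}f$ and using \eqref{eq:cross} gives $\int_0^\infty p\le aI_v(\vartheta_v)$. That is,
\[
\int_0^\infty e^{-t}p\ge\kappa^\star(v)\int_0^\infty p .
\]
The same argument applies to $p(-t)$. Adding the two bounds gives $\ell\ge\kappa^\star(v)$.

For the second statement, suppose first that $\beta>\frac18$. Since $p$ is also $\frac1{v+4}$-log-concave, the first statement and Claim~\ref{claim:kappa} give the bound.

Now let $\beta\le\frac18$. Put $z=(\log p)'(0)$, so that
\[
p(0)e^{zt-\beta t^2/2}\le p(t)\le p(0)e^{zt-t^2/(2v)} .
\]
Let $T$ be exponential with mean $1$. The lower bound and Jensen's inequality give
\begin{equation}\label{eq:cosh}
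\ell\ge2p(0)\,\E\big[\cosh(zT)e^{-\beta T^2/2}\big]\ge2p(0)\exp\big(\E\log\cosh(zT)-\beta\big).
\end{equation}
Recall that $\log\cosh t\ge t^2/2-t^4/12$. If $z^2\ge2\beta$, then $\E\log\cosh(zT)\ge\E\log\cosh(\sqrt{2\beta}\,T)\ge2\beta-8\beta^2\ge\beta$, contradicting $\ell<2p(0)$. So $z^2<2\beta$, and integrating the upper bound on $p$ gives $p(0)\ge(2\pi v)^{-1/2}e^{-\beta v}$. Finally $\ell\ge2e^{-1/8}p(0)$ by \eqref{eq:cosh}, which gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a) and (b)}

Let $\bar\kappa(\cdot)$ denote the threshold of the part being proved. It is continuous and less than $1$.

\noindent\textbf{Step 1: The spurious gradient.} Fix a unit $w$. Put $U=w_1^\top x_1$, $Z=w_2^\top x_2$ and $\sigma^2=w_2^\top\Sigma_2w_2$. Suppose $\sigma>0$, and let $p_w$ be the density of $U+Z$. We have $\E[x_2\mid Z,x_1]=\Sigma_2w_2Z/\sigma^2$. Gaussian integration by parts with $\psi''=\psi-2\delta_0$ gives
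\begin{equation}\label{eq:stein}
\nabla_{w_2}L(w)=\Delta(w)\,\Sigma_2w_2,\qquad\Delta(w)=L(w)-2p_w(0)\le1 .
\end{equation}
If $\sigma=0$, then $\nabla_{w_2}L=0$ by independence, and we put $\Delta(w)=0$.

\noindent\textbf{Step 2: Its sign.} We claim that for any $v_1>0$,
\begin{equation}\label{eq:sign}
1/\alpha+\sigma^2\le v_1\ \text{ and }\ L(w)<\tau\bar\kappa(v_1)\quad\Longrightarrow\quad\Delta(w)\ge0 .
\end{equation}
Assume $\sigma>0$ and condition on one component. Let $p$ be the resulting density of $U+Z$, which is smooth and positive. Write $\varphi_a$ for the $\cN(0,a)$ density. If $U$ has density $\varphi_ag$, then
\[
p(t)=\varphi_{a+\sigma^2}(t)\,\E\, g\Big(\frac{at}{a+\sigma^2}+Z'\Big),\qquad Z'\sim\cN\Big(0,\frac{a\sigma^2}{a+\sigma^2}\Big).
\]
The expectation is log-concave in $t$ if $g$ is, by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \citep{saumard}. It is log-convex if $g$ is, by H\"older's inequality.

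So $p$ is $(1/v_w)$-log-concave with $v_w=\|w_1\|^2/\alpha+\sigma^2\le v_1$. In case (b), $p(t)e^{\beta_wt^2/2}$ is also log-convex, where $1/\beta_w=\|w_1\|^2/\beta+\sigma^2$ and $\beta_wv_w\le\beta/\alpha$. These facts are immediate when $w_1=0$.

The loss $\ell$ of the component is at most $L(w)/\tau<\bar\kappa(v_1)$. Lemma~\ref{lem:extremal}, applied with $v_1$ in case (a) and with $(v_w,\beta_w)$ in case (b), therefore gives $\ell\ge2p(0)$. Averaging over components proves \eqref{eq:sign}.

\noindent\textbf{Step 3: The radial gradient.} Choose $v_1>v$ and $\zeta_0>0$ with $L(w^\src)+2\zeta_0<\tau\bar\kappa(v_1)$, and put $\iota=1-\bar\kappa(v_1)$. An $\alpha$-log-concave variable is sub-Gaussian about its mean with variance proxy $1/\alpha$. So Lemma~\ref{lem:uniform} applies with $\nu$ depending only on $\alpha$, $\|\Sigma_2\|_\op$ and the norms of the means.

Let $S=w^\top x$ for a unit $w$ with $L(w)\le1-\iota$. Then $\E\min\{|S|,1\}\ge\iota$, so $\Pr(|S|\ge\iota/2)\ge\iota/2$. Also $\E|S|\le\nu$, so $\Pr(|S|>4\nu/\iota)\le\iota/4$. Therefore
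\[
-\langle\nabla L(w),w\rangle=\E|S|e^{-|S|}\ge\frac{\iota^2}{8}e^{-4\nu/\iota}=:2c_0 .
\]

\noindent\textbf{Step 4: Induction.} Assume \eqref{eq:event} with $\zeta\le\min\{\zeta_0,c_0\}$ and $\|\Sigma_2\|_\op\zeta^2/c_0^2\le v_1-v$. Lemma~\ref{lem:uniform} guarantees this when $n\ge C(d+\log\frac1\delta)$. Let $\sigma_t=\|\Sigma_2^{1/2}w_2^t\|$. We show that $\hL(w^t)\le\hL(w^\src)$ and $1/\alpha+\sigma_t^2\le v_1$ for all $t$.

Suppose both hold at time $t$. Then $L(w^t)<\tau\bar\kappa(v_1)$, so $\Delta(w^t)\in[0,1]$ by \eqref{eq:sign}. Thus $I-\eta\Delta(w^t)\Sigma_2$ has operator norm at most $1$, and it commutes with $\Sigma_2^{1/2}$. By Step~3,
\[
\|w^t-\eta\nabla\hL(w^t)\|\ge\langle w^t-\eta\nabla\hL(w^t),w^t\rangle\ge1+\eta c_0 .
\]
Lemma~\ref{lem:descent} gives $\hL(w^{t+1})\le\hL(w^t)$, and \eqref{eq:stein} gives
\[
\|w_2^{t+1}\|\le\frac{\|w_2^t\|+\eta\zeta}{1+\eta c_0},\qquad\sigma_{t+1}\le\frac{\sigma_t+\eta\|\Sigma_2\|_\op^{1/2}\zeta}{1+\eta c_0}.
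\]
The second bound gives $\sigma_{t+1}^2\le\max\{\sigma_t^2,v_1-v\}$, which closes the induction. The first bound and Lemma~\ref{lem:rec} give $\|w_2^t\|\le e^{-c_0\eta t/3}+\zeta/c_0$. \qed

\subsection{Comparison with the earlier threshold}\label{app:compare}

Let $\kappa_0$ be the constant defined at the start of Appendix~B of \citet{chen}. Their hypotheses include $L(w^\src)\le\tau\kappa_0$ and imply $(w_2^\src)^\top\Sigma_2w_2^\src\le1$. From its definition and $\beta\ge\alpha$,
\[
\kappa_0\le\frac{\sqrt\alpha\;e^{-(\sqrt\beta+4)^2/(4\alpha)}}{8\sqrt{2\pi}(\sqrt\beta+\sqrt2)}
\le\frac{e^{-4/\alpha-1/4}}{20(1+\sqrt{2/\alpha})}
<\frac{e^{-1/(8\alpha)-1/8}}{10\sqrt{5+1/\alpha}}\le\kappa^\star(5+1/\alpha).
\]
The third inequality uses $10\sqrt5\,e^{1/8}<20e^{1/4}$, and the last is Claim~\ref{claim:kappa}. So Theorem~\ref{thm:exact}(a) applies with $v=5+1/\alpha$.

Here $\|x\|$ is sub-Gaussian. By Bernstein's inequality, the sample value of $M$ is at most a distribution-dependent constant with probability $1-\delta$ once $n\ge\log\frac1\delta$. The step size can therefore be chosen independently of $\epsilon$ and $\delta$.

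\section{Proofs for Theorem~\ref{thm:main}}

We suppress $\phi$ in $\psi(h;\phi)$. In this section all derivatives of $\psi$ are in $h$.

\subsection{Bounds on the entropy and its derivatives}

\begin{lemma}\label{lem:psi}
In the network setting,
\[
\|\nabla\psi\|\le\lambda\psi,\qquad\|\nabla^2\psi\|_\op\le\chi\lambda^2\psi,\qquad-\langle\nabla\psi(h),h\rangle\ge\psi(h)\Big(\log\frac1{\psi(h)}-2-\lambda_0\Big).
\]
The first and third bounds also hold in the linear setting. In both settings $\log\psi$ is $\lambda$-Lipschitz, $\psi(0)\ge e^{-\lambda_0}/2$, and $\psi(h)\ge\frac12$ whenever the prediction at $h$ is a tie.
\end{lemma}
\begin{proof}
The linear setting is immediate. For the network setting, let $p=\mathrm{softmax}(z)$ have largest entry $p_1$, and put $\omega_j=-\log p_j$. Then $H=\sum_jp_j\omega_j\ge\omega_1\ge1-p_1$. For $u\in\R^J$ and $\bar u=\sum_jp_ju_j$, differentiation gives
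\[
\langle\nabla H,u\rangle=\sum_jp_j\omega_j(u_j-\bar u),\qquad\nabla^2H[u,u]=\sum_jp_j(\omega_j-H-1)(u_j-\bar u)^2 .
\]
Also $\sum_jp_j(u_j-\bar u)^2\le\sum_jp_j(u_j-u_1)^2\le\min\{1,H\}\osc(u)^2$. Hence
\begin{equation}\label{eq:H}
|\langle\nabla H,u\rangle|\le H\osc(u),\qquad|\nabla^2H[u,u]|\le2H\osc(u)^2 .
\end{equation}

Taking $u=z$ gives $-\langle\nabla H,z\rangle=\sum_jp_j\omega_j^2-H^2\ge0$. We claim that this is at least $H(\log\frac1H-2)$. The claim is trivial if $H>1/e$. Otherwise, for $j\ne1$ we have $p_j\le1-p_1\le H$, so $\omega_j\ge\log\frac1H\ge1$. Since $p_1\omega_1\le1-p_1$, we also have $H\le\sum_{j\ne1}p_j(\omega_j+1)$. Therefore
\[
\sum_jp_j\omega_j^2\ge\sum_{j\ne1}p_j(\omega_j+1)(\omega_j-1)\ge H\Big(\log\frac1H-1\Big),
\]
and $H^2\le H$ proves the claim.

The three bounds on $\psi$ now follow from the chain rule, \eqref{eq:H} and Assumption~\ref{ass:net}. For the third, write $\partial F(h)h=F(h)+(\partial F(h)h-F(h))$. Next, $\osc F(0)\le\lambda_0$ and \eqref{eq:H} give $\psi(0)\ge e^{-\lambda_0}\log J$. At a tie $p_1\le\frac12$, so $H\ge\frac12$.
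\end{proof}

\subsection{Reweighting a cluster by its loss}

Fix $\theta\in\Theta$. Let $L_k=\E_{P_k}\psi(Wx)$ and $\psi_k=\psi(W\mu_k)$, and note that $L_k\le L/\tau$. Define a probability measure by $dQ_k=\psi(Wx)\,dP_k/L_k$. Put $s=2b/\rho\ge2$, so that $\Gamma=4\chi s^2$ and $\log\frac1\kappa=\lambda_0+5\chi s^2$. Within cluster $k$, write $\xi=x-\mu_k$ and $X_V=\lambda\|V\xi\|/s$.

\begin{lemma}\label{lem:tilt}
We have $e^{-b}\psi_k\le L_k\le e^b\psi_k$. For $\|V\|\le1$,
\[
\E_{Q_k}e^{X_V}\le e,\qquad\E_{Q_k}X_V\le1,\qquad\E_{P_k}e^{2X_V}\le e .
\]
If $L(\theta)\le2\tau\kappa$, then also $\psi_k<\frac12$ and $e^b\psi_k^{1+\rho}\le L_k/32$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:psi}, $|\log(\psi(Wx)/\psi_k)|\le\lambda\|W\xi\|$. The first claim follows from \eqref{eq:moment} and Jensen's inequality. It gives
\begin{equation}\label{eq:ratio}
\psi(Wx)/L_k\le e^{b+\lambda\|W\xi\|}.
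\end{equation}
By H\"older's inequality with exponents $1+\rho$ and $(1+\rho)/\rho$,
\[
\E_{Q_k}e^{2bX_V}\le e^b\,\E_{P_k}e^{\lambda\|W\xi\|+\rho\lambda\|V\xi\|}\le e^{2b}.
\]
Also $\E_{P_k}e^{2bX_V}\le e^b$ by \eqref{eq:moment}. Jensen's inequality yields the three moment bounds.

If $L\le2\tau\kappa$, then $L_k\le2\kappa$. Since $\kappa^\rho\le e^{-40b}$, we get $\psi_k\le2e^b\kappa<\frac12$ and $e^b\psi_k^{1+\rho}\le e^{3b}(2\kappa)^\rho L_k\le L_k/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\noindent\textbf{The radial bound.} By \eqref{eq:ratio}, $\log(1/\psi(Wx))\ge\log(1/L_k)-b-sX_W$. Lemmas~\ref{lem:psi} and~\ref{lem:tilt} give
\[
-\langle\nabla_WL,W\rangle\ge\sum_k\tau_kL_k\Big(\log\frac1{L_k}-b-s-2-\lambda_0\Big)\ge L\,(5\chi s^2-b-s-3).
\]
This is at least $(\Gamma+1)L$, because $b+s+4\le2s^2\le\chi s^2$.

\noindent\textbf{The spurious gradient.} Let $r=\|W_2\|$. If $r=0$, the gradient vanishes because $\E[x_2\mid x_1]=0$. Otherwise fix $V_2$ with $\|V_2\|=1$, and let $X=X_{(0,V_2)}$ and $Y=X_{(0,W_2/r)}$. The centers have no spurious component, so
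\[
\lambda\|V_2x_2\|=sX,\qquad\lambda\|W_2x_2\|=rsY .
\]
We must show that $G:=\E\langle\nabla\psi(Wx),V_2x_2\rangle$ is at most $4\chi s^2rL$.

\emph{Case $rs\ge\frac13$.} Since $\|\nabla\psi\|\le\lambda\psi$,
\[
G\le s\sum_k\tau_kL_k\E_{Q_k}X\le sL\le3s^2rL .
\]

\emph{Case $rs<\frac13$, network setting.} Since $\E[x_2\mid x_1]=0$,
\begin{equation}\label{eq:center}
G=\E\langle\nabla\psi(Wx)-\nabla\psi(W_1x_1),V_2x_2\rangle .
\end{equation}
On the segment from $W_1x_1$ to $Wx$ we have $\psi\le\psi(Wx)e^{Y/3}$. The Hessian bound therefore gives
\[
G\le\chi s^2r\sum_k\tau_kL_k\,\E_{Q_k}\big[XYe^{Y/3}\big].
\]
By $t\le\frac3ee^{t/3}$ and H\"older's inequality, each expectation is at most $\frac9{e^2}\E_{Q_k}e^{X/3+2Y/3}\le\frac9e<4$.

\emph{Case $rs<\frac13$, linear setting.} Identity \eqref{eq:center} still holds. The function $\psi'+\sgn$ is $C^1$ with derivative $\psi$, so by the previous computation it contributes at most $4s^2rL$.

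Put $U=w_1^\top x_1$ and $Z=w_2^\top x_2$. The sign function contributes at most $2\E[\mathbf 1\{|U|\le|Z|\}\,sX]$. Here $r<\frac16$, so $\frac12\le\|w_1\|\le1$. By Assumption~\ref{ass:data} and Lemma~\ref{lem:tilt}, the conditional density of $U$ given $x_2$ under $P_k$ is at most
\[
2e^{b-(1+\rho)|t-w^\top\mu_k|}\le2e^b\psi_k^{1+\rho}e^{2|t|}\le L_ke^{2|t|}/16 .
\]
Hence $P_k(|U|\le|Z|\mid x_2)\le L_k|Z|e^{2|Z|}/8$, where $|Z|=rsY\le Y/3$. The contribution of the sign function is thus at most
\[
\frac{s^2r}4\sum_k\tau_kL_k\,\E_{P_k}\big[XYe^{2Y/3}\big]\le\frac{s^2r}4\sum_k\tau_kL_k\cdot\frac9{e^2}\,\E_{P_k}e^{X+Y}\le s^2rL ,
\]
where the last step uses Cauchy--Schwarz and Lemma~\ref{lem:tilt}. In total $G\le5s^2rL\le4\chi s^2rL$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=\max_k\|\mu_k\|$. By Lemmas~\ref{lem:psi} and~\ref{lem:tilt}, every $\theta\in\Theta$ satisfies
\[
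L(\theta)\ge2c_0,\qquad c_0:=\tfrac14e^{-b-\lambda_0-\lambda R}.
\]
In particular $2c_0\le\tau\kappa$. By \eqref{eq:moment} and Jensen's inequality, Lemma~\ref{lem:uniform} applies with $\nu=R+b/\lambda$. So we may assume \eqref{eq:event} with $\zeta\le c_0$.

\noindent\textbf{Parts (i) and (ii).} We show by induction that $\hL(\theta^t)\le\hL(\theta^\src)$. If this holds at time $t$, then $L(\theta^t)\le\tau\kappa+2\zeta\le2\tau\kappa$, so Lemma~\ref{lem:key} applies. Let $B=1+\eta\Gamma L(\theta^t)$. Since $\eta\le1$ and $2\Gamma\kappa\le2\Gamma e^{-\Gamma}\le1$, we have $B\in[1,2]$. The matrix $\widetilde W=W^t-\eta\nabla_W\hL(\theta^t)$ satisfies
\begin{align*}
\|\widetilde W_2\|&\le B\|W_2^t\|+\eta\zeta,\\
\|\widetilde W\|&\ge\langle\widetilde W,W^t\rangle\ge B+\eta L(\theta^t)-\eta\zeta\ge B+\eta c_0 .
\end{align*}
Lemma~\ref{lem:descent} closes the induction. Dividing the two bounds and applying Lemma~\ref{lem:rec} gives $\|W_2^t\|\le e^{-c_0\eta t/3}+\zeta/c_0$.

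\noindent\textbf{Part (iii).} By Lemma~\ref{lem:descent}, $L\le2\tau\kappa$ along the entire polygonal path through the iterates. By Lemma~\ref{lem:tilt}, $\psi_k<\frac12$ along this path, so the prediction at $\mu_k$ is never a tie. By continuity it always equals $y_k$.

If the prediction of $\theta^t$ at $x$ is not $y_k$, there is a tie on the segment from $W^t\mu_k$ to $W^tx$. Then $\psi_ke^{\lambda\|W^t\xi\|}\ge\frac12$. By \eqref{eq:moment} and Markov's inequality, this has $P_k$-probability at most $e^b(2\psi_k)^{1+\rho}\le L_k/8$. Averaging over $k$ completes the proof. \qed

\section{Proofs for the Finite Sample Bounds}\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use standard tools from \citet{vershynin}. The constant $C$ may change from line to line. Fix $V$ with $\|V\|=1$. Let $f_\theta(x)$ be either $\psi(Wx;\phi)$ or $\langle\nabla_h\psi(Wx;\phi),Vx\rangle$. Since $\psi$ and $\nabla_h\psi$ are bounded, $|f_\theta|\le G:=C(1+\|Vx\|)$, and we may take $G\ge1$. Write $\widehat\E$ for the sample average, $\|\cdot\|_n$ for the empirical $L^2$ norm, and $Y=\sup_\Theta|\widehat\E f_\theta-\E f_\theta|$.

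\noindent\textbf{Step 1: $\E Y\le C\sqrt{D/n}$.} For any class with envelope $G$, symmetrization and Dudley's inequality bound the expected supremum by
\begin{equation}\label{eq:dudley}
\frac C{\sqrt n}\,\E\int_0^{\|G\|_n}\sqrt{1+\log N(u)}\,du ,
\end{equation}
where $N(u)$ is the covering number of the class in $\|\cdot\|_n$.

In the network setting, Assumption~\ref{ass:net} gives $|f_\theta(x)-f_{\theta'}(x)|\le A(1+\|x\|)^4\|\theta-\theta'\|$. So $\log N(u)\le(md+q)\log(1+C\Lambda/u)$, where $\Lambda^2=\widehat\E(1+\|x\|)^8$. The integral in \eqref{eq:dudley} is then at most $C\|G\|_n\sqrt{(md+q)\log(e+\Lambda)}$. Each coordinate of $x$ is sub-exponential, so $\E\Lambda\le Cd^2$. The Cauchy--Schwarz and Jensen inequalities give the claim.

In the linear setting $\psi'$ jumps at $0$, so we argue differently. Both $\psi$ and $\psi'$ are differences of bounded, nonnegative, nondecreasing functions. Any such function $g$ equals $\int_0^{\sup g}\mathbf 1\{g>a\}\,da$. It therefore suffices to bound the class $\{G_0\mathbf 1_E\}$, where $G_0$ is $1$ or $Vx$, and $E$ ranges over open and closed halfspaces, $\emptyset$ and $\R^d$.

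These sets have VC dimension $O(d)$. Their indicators therefore have $u$-covers of size $(2/u)^{Cd}$ in $L^2$ of any probability measure, for $u\in(0,1)$. Using the empirical measure reweighted by $G_0^2$ gives $N(u\|G_0\|_n)\le(2/u)^{Cd}$. Now \eqref{eq:dudley}, with envelope $|G_0|$, gives the claim.

\noindent\textbf{Step 2: Concentration.} Replacing one sample $x$ by $x'$ changes $Y$ by at most $(G(x)+G(x'))/n$. So the $i$-th Doob martingale difference of $Y$ is at most $(G(x^{(i)})+\E G)/n$ in absolute value, where $x^{(i)}$ is the $i$-th sample. Given the past, this difference is centered and has sub-exponential norm at most $C/n$. Its conditional moment generating function at $a$ is therefore at most $e^{Ca^2/n^2}$ for $|a|\le n/C$. As in \citet{maurer}, Chernoff's bound gives
\[
Y\le\E Y+C\big(\sqrt{u/n}+u/n\big)\qquad\text{with probability at least }1-e^{-u}.
\]

\noindent\textbf{Step 3: All directions.} Take a $\frac12$-net of the unit sphere of $\R^{m\times d}$ of size at most $5^{md}$. The norm of a matrix is at most twice its largest inner product with a point of the net. A union bound with $u=md\log5+\log(2/\delta)\le Cn$ completes the proof. \qed

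\subsection{Proof of Proposition~\ref{prop:lower}}

By volume, the ball of radius $12\epsilon\le\frac12$ in $\R^{d-1}$ contains a $3\epsilon$-separated set of $N\ge4^{d-1}$ points $a$. Put $u_a=(\sqrt{1-\|a\|^2},a)$. For $a\ne a'$ we have $3\epsilon\le\|u_a-u_{a'}\|\le34\epsilon$ and $\|u_a+u_{a'}\|\ge1$. A successful $\widehat w$ lies within $\sqrt2\,\epsilon$ of $u_a$ or $-u_a$, so it determines $a$.

The Kullback--Leibler divergence between the laws of the labeled sample under any two of these parameters is at most $\mathsf K=578\,n\mu^2\epsilon^2$. Fano's inequality gives $\delta\ge1-(\mathsf K+\log2)/\log N$, so $\mathsf K\ge\frac38\log N$. The Bretagnolle--Huber inequality for two of the points gives $2\delta\ge\frac12e^{-\mathsf K}$, so $\mathsf K\ge\frac13\log\frac1\delta$. See \citet{tsybakov} for both inequalities. Averaging the two bounds on $\mathsf K$ proves the proposition. \qed

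\section{Remaining Proofs}

\subsection{Optimization lemmas}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For $\theta,\theta+u\in\Theta$ we claim that
\begin{equation}\label{eq:upper}
\hL(\theta+u)\le\hL(\theta)+\langle\nabla\hL(\theta),u\rangle+M\|u\|^2/2 .
\end{equation}
In the network setting, the Hessian of $\theta\mapsto\psi(Wx;\phi)$ has operator norm at most $A(1+\|x\|)^4$, which gives \eqref{eq:upper}.

In the linear setting, $\psi(t)=(e^{-|t|}+|t|)-|t|$. The first term is $C^2$ with second derivative at most $1$. The term $-|t|$ is concave with supergradient $-\sgn t$. So $\psi(t+a)\le\psi(t)+a\psi'(t)+a^2/2$, which again gives \eqref{eq:upper}.

Under the hypothesis of the lemma, $\theta^{t+1}$ is the projection of $\theta^t-\eta\nabla\hL(\theta^t)$ on the convex set $\Theta$. So $u=\theta^{t+1}-\theta^t$ satisfies $\langle\nabla\hL(\theta^t),u\rangle\le-\|u\|^2/\eta$. Apply \eqref{eq:upper} to $au$ for $a\in[0,1]$.
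\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The hypothesis rearranges to $r'-\zeta/c_0\le\frac B{B+\eta c_0}(r-\zeta/c_0)$. The factor is at most $(1+\eta c_0/2)^{-1}\le e^{-\eta c_0/3}$.
\end{proof}

\subsection{Feed-forward networks satisfy Assumption~\ref{ass:net}}\label{app:net}

Call $\partial G(h)h-G(h)$ the \emph{defect} of a map $G$. Affine maps and the coordinatewise map $\varsigma$ have bounded first derivative, second derivative and defect. The first two properties clearly pass to compositions. So does the third, because the defect of $G_2\circ G_1$ is $\partial G_2(G_1(h))$ applied to the defect of $G_1$, plus the defect of $G_2$ at $G_1(h)$. All bounds are uniform over the compact set $\Phi$.

For the last condition, consider a layer $g^+=T\varsigma(g)+a$. Differentiate it along a line of unit speed in $(h,\phi)$, with products of vectors taken coordinatewise:
\[
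\dot g^+=\dot T\varsigma(g)+T(\varsigma'(g)\dot g)+\dot a,\qquad
\ddot g^+=2\dot T(\varsigma'(g)\dot g)+T\big(\varsigma''(g)\dot g^2+\varsigma'(g)\ddot g\big).
\]
By induction, $g$ and $\dot g$ are $O(1+\|h\|)$, and $\ddot g$ is $O((1+\|h\|)^2)$. The first two derivatives of $H$ are bounded by \eqref{eq:H}, so the condition follows.

\subsection{Counterexamples}\label{app:examples}

\begin{claim}\label{claim:repel}
Consider population iterates $w=(w_1,w_2)$ on the unit circle, and write $\partial_iL(w)=-a_i(w)w_i$ for $w_i\ne0$. Suppose that $a_2$ is bounded below, and that $a_i(w)\to\bar a_i$ as $w\to(\pm1,0)$, where $\bar a_2>\bar a_1\ge0$. Then self-training fails whenever $w_2^\src\ne0$.
\end{claim}
\begin{proof}
For small $\eta$ we have $1+\eta a_2>0$, so $w_2^t\ne0$ for all $t$. If $w_2^t\to0$, then $|w_2^t/w_1^t|\to0$. But each step multiplies this ratio by a factor that tends to $(1+\eta\bar a_2)/(1+\eta\bar a_1)>1$, a contradiction.
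\end{proof}

Let $\ell(t)=H((t,0))$. It is even, with $\ell'(t)=-te^t/(1+e^t)^2$, $\ell''(0)=-\frac14$ and $\ell(t)\le(1+|t|)e^{-|t|}$. In the next two proofs $L(w_1,w_2)$ is smooth and even in each coordinate. So $a_2$ is bounded, $\bar a_1=-\partial_1L(1,0)$ and $\bar a_2=-\partial_2^2L(1,0)$. We take $w^\src$ close to $(1,0)$ with $w_2^\src\ne0$.

\begin{proof}[Proof for Example~\ref{ex:tail}]
The exponential moment is at most $e^{\lambda'}+e^{-\lambda'\mu}e^{\lambda'(\mu+1)}\le e^2$. Also $L(1,0)\le e^{-\lambda'\mu}+\ell(\mu)\to0$. By \eqref{eq:H},
\[
0\le\bar a_1\le\mu\ell(\mu),\qquad\bar a_2\ge\tfrac14e^{-\lambda'\mu}-2\ell(\mu).
\]
Since $\lambda'<1$, Claim~\ref{claim:repel} applies for large $\mu$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:net}]
At $W=\mathrm{diag}(w_1,w_2)$, the derivative $\partial_{h_1}\psi(Wx)$ is even in $x_2$ and $\partial_{h_2}\psi(Wx)$ is odd. So the gradient is diagonal, and the iterates stay diagonal. Put $g_\pm=|\ell'(\mu\pm1)|$. For $\mu>1$, differentiation gives
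\[
\bar a_1=\tfrac\mu2(g_-+g_+),\qquad\bar a_2=\tfrac12\E[x_2^2]\,(g_--g_+)=\mu(g_--g_+).
\]
Since $g_-/g_+\to e^2>3$, Claim~\ref{claim:repel} applies for large $\mu$. Finally, $L(1,0)\le\mu e^{1-\mu}<\frac12e^{-b^2/17}$ for large $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(c)]
Take $d_1=d_2=1$ and consider the $(1/v')$-log-concave density
\[
p(t)\propto e^{\vartheta_vt-t^2/(2v')}\,\mathbf 1\{t\ge-\iota\},\qquad\ell_p=\int e^{-|t|}p(t)\,dt .
\]
When $\iota=0$ and $v'<v$, we have $\ell_p/p(0)=I_{v'}(\vartheta_v-1)<2$. Also $\ell_p\to\kappa^\star(v)$ as $v'\uparrow v$. So we can fix $v'<v$, and then $\iota>0$, such that $\ell_p<\min\{\kappa',2p(0)\}$.

Let $x_1$ have density $f=\tau p+(1-\tau)\varphi_{v'}(\cdot-\mu)$, so that $\alpha=1/v'$. For large $\mu$,
\[
L(1,0)<\tau\kappa'\qquad\text{and}\qquad L(1,0)<2f(0).
\]
The density $f$ is bounded and continuous at $0$. So $p_w(0)=\E f(-w_2x_2/w_1)/|w_1|\to f(0)$ as $w\to(\pm1,0)$. By \eqref{eq:stein}, $a_2\ge-\Sigma_2$ and $\bar a_2=\Sigma_2(2f(0)-L(1,0))$. By dominated convergence, $\bar a_1=\E|x_1|e^{-|x_1|}\in[0,1]$.

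Choose the scalar $\Sigma_2$ so large that $\bar a_2>1$. Then choose $w_2^\src\ne0$ so small that $v'+\Sigma_2(w_2^\src)^2\le v$ and $L(w^\src)<\tau\kappa'$. Claim~\ref{claim:repel} shows that self-training fails.
\end{proof}

\end{document}
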